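# Recognition and Coefficient Reduction for Conic Quadratic Knapsack Constraints with Generalized Upper Bounds

Claude

*Autonomous unpublished manuscript*

A linear 0–1 knapsack set in $n$ variables can be recognized in polynomial time and can always be written with coefficients of $O(n\log n)$ bits. We ask whether conic quadratic knapsack sets with generalized upper bound (GUB) constraints share these properties. We show that recognizing them is complete for the existential theory of the reals, both with two GUB sets and without GUB constraints. A single defining constraint needs coefficients of $2^{\Theta(n)}$ bits in the worst case. Our main result is that using many constraints does not remove the difficulty. There is a set defined by one conic quadratic knapsack constraint such that every description of it by linear and conic quadratic knapsack constraints in the original variables has encoding length $2^{\Omega(n^{1/3})}$.

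*Key words:* integer programming; conic quadratic knapsack; GUB covers; coefficient reduction; computational complexity

## 1. Introduction

This paper concerns the sets that a conic quadratic knapsack constraint can define, and the size of the numbers needed to define them. Let $N$ be a set of $n$ items, partitioned into *GUB sets* $Q_1,\dots,Q_K$. A *conic knapsack set* has the form

$$X=\Big\{x\in\{0,1\}^N:\ \sum_{i\in N}a_ix_i+\sqrt{\sum_{i\in N}d_ix_i^2}\le b,\quad \sum_{i\in Q_k}x_i\le1,\ k=1,\dots,K\Big\},$$

with $a,d,b\ge0$. Such sets model a chance constraint with independent normal weights. Here $a_i$ is the mean of item $i$, and $d_i$ is its variance multiplied by the square of the safety factor. Singleton GUB sets give the case without GUB constraints. We identify sets of items with their incidence vectors and write $a(S)=\sum_{i\in S}a_i$.

Atamtürk and Narayanan (2009) study cover inequalities for these sets in the absence of GUB constraints. Atamtürk, Muller, and Pisinger (2013) separate and extend *GUB covers*, the sets that satisfy the GUB constraints and violate the conic one. Qian et al. (2026) give further polyhedral results. These papers derive combinatorial structure from given coefficients. We ask the converse question: given the GUB covers, can one tell whether coefficients exist, and can they be chosen small?

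For linear knapsacks the answers are classical. Peled and Simeone (1985) recognize a knapsack set from its minimal covers in polynomial time. Coefficients of $O(n\log n)$ bits suffice (Muroga et al. 1961) and are sometimes necessary (Håstad 1994). Bradley et al. (1974) study coefficient reduction, and Frank and Tardos (1987) find equivalent coefficients of polynomial length in polynomial time. Kaibel and Weltge (2015) and Hojny (2021) prove lower bounds on the number and the size of linear inequalities needed to describe a set of integer points. We are not aware of earlier work on recognition or coefficient size for conic knapsacks.

The closest results come from discrete geometry. Realizing a planar order type is complete for $\exists\mathbb R$, the class of problems that reduce to solving polynomial inequalities over the reals, and is therefore $\mathcal{NP}$-hard (Mnëv 1988, Shor 1991). Repeated squaring can force coordinates of exponential length (Goodman et al. 1989, McDiarmid and Müller 2013). Hardness has been transferred to sign patterns of rank three (Basri et al. 2009, Bhangale and Kopparty 2015), and both phenomena to dot product graphs (Kang and Müller 2012).

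We make three contributions.

1. Recognizing a conic knapsack set from the list of its points is $\exists\mathbb R$-complete with two GUB sets. It is also $\exists\mathbb R$-complete without GUB constraints, even if every standard deviation must be a fixed multiple of the mean.
2. Coefficients of $2^{O(n)}$ bits always suffice for a single constraint, and $2^{\Omega(n)}$ bits are sometimes necessary.
3. For a constant $c>0$ and $n\le L\le2^{cn^{1/3}}$, some constraint with $O(nL)$-bit coefficients cannot be replaced by $2^{cn/\log^2L}$ or fewer linear and conic knapsack constraints with $L$-bit coefficients in the same variables.

The first two rest on the geometric theorems above, through a correspondence between GUB covers and points lying above lines. The third is the main result. Theorems about a single realization do not give it, since different constraints may handle different parts of a configuration. Its proof is self-contained.

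In §2 we relate GUB covers to parabolas and to points and lines. Recognition is treated in §3. Coefficient reduction is treated in §4 for one constraint and in §5 for many. Open questions are given in §6.

## 2. GUB Covers and Parabolic Inequalities

A *row* is an inequality $ax+\sqrt{\sum_i d_ix_i^2}\le b$ with $d\ge0$. We allow $a$ and $b$ to have any sign, so every linear inequality is a row. An *$L$-bit row* has integer coefficients of absolute value below $2^L$. A system of rows *describes* $X$ if $X$ consists of the 0–1 vectors that satisfy these rows and the GUB constraints. Logarithms are to base 2.

An inequality $\eta(x)\le\xi(x)^2$ with $\xi,\eta$ affine is called *parabolic*. A *transversal* is a set with exactly one item from each GUB set. On transversals an affine function may be taken to be linear, by adding its constant term to the coefficients of $Q_1$.

**Proposition 1.** *(i) On 0–1 vectors, a row is equivalent to the two parabolic inequalities $ax-b\le0$ and $dx\le(b-ax)^2$.*

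*(ii) Let $\xi,\eta$ be linear, with coefficients of absolute value at most a positive integer $H$. There is a conic knapsack set whose GUB covers are exactly the transversals with $\eta(x)>\xi(x)^2$. If $\xi,\eta$ are integral, it is described by one $O(\log(2KH))$-bit row.*

**Proof.** Part (i) follows by squaring. For (ii), put $M=4K^2H$ and

$$a_i=M-\xi_i,\qquad d_i=\eta_i+2M\xi_i+M^2/K,\qquad b=(K+1)M.$$

These numbers are positive. A transversal satisfies $b-ax=M+\xi(x)>0$ and

$$dx-(b-ax)^2=\eta(x)-\xi(x)^2 .$$

A set $S$ of at most $K-1$ items has $a(S)\le(K-1)(M+H)\le KM$ and $d(S)\le(K-1)(M^2/K+3MH)\le M^2$, so it is not a cover. □

### 2.1. Two GUB Sets

Let $K=2$. A *pattern* $Y$ consists of the empty set, all single items, and some of the pairs $\{p,q\}$ with $p\in Q_1$ and $q\in Q_2$. The remaining pairs are its *covers*. A cover $\{p,q\}$ is *crossed* if there is a cover $\{p',q'\}$ such that $\{p,q'\}$ and $\{p',q\}$ belong to $Y$.

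A *drawing* of $Y$ assigns a point $\pi_p\in\mathbb R^2$ to each $p\in Q_1$ and a nonvertical line $\ell_q$ to each $q\in Q_2$, so that $\{p,q\}$ is a cover exactly when $\pi_p$ lies strictly above $\ell_q$.

**Proposition 2.** *A pattern that has a drawing is a conic knapsack set. Conversely, suppose that every cover of a pattern $Y$ is crossed and that one row $(a,d,b)$ describes $Y$. Then a drawing of $Y$ is given by*

$$\pi_p=(a_p,\ d_p-a_p^2),\qquad \ell_q(\alpha)=(b-a_q)^2-d_q-2(b-a_q)\alpha. \tag{1}$$

**Proof.** Given $\pi_p=(\alpha_p,\beta_p)$ and $\ell_q(\alpha)=s_q\alpha+c_q$, set

$$\xi_p=\alpha_p,\quad \eta_p=\beta_p+\alpha_p^2,\quad \xi_q=s_q/2,\quad \eta_q=s_q^2/4-c_q .$$

At the pair $\{p,q\}$ we have $\eta-\xi^2=\beta_p-\ell_q(\alpha_p)$, and Proposition 1(ii) applies.

For the converse, write $\xi(x)=b-ax$. In (1), the height of $\pi_p$ over $\ell_q$ is $dx-\xi(x)^2$ at $x=\{p,q\}$. It therefore suffices to show that every cover $x$ has $\xi(x)\ge0$. Since $x$ is crossed, $x+x'=y+y'$ for a cover $x'$ and some $y,y'\in Y$. If $\xi(x)<0$, then $\xi(x')>\xi(y)+\xi(y')\ge0$ and

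$$dx'\le dy+dy'\le\xi(y)^2+\xi(y')^2<\xi(x')^2 .$$

Then $x'$ satisfies the row, a contradiction. □

**Example.** Take $Q_1=\{1,2\}$, $Q_2=\{3,4\}$, and

$$2x_2+2x_4+\sqrt{8x_1^2+8x_3^2}\le4 .$$

The GUB covers are $\{1,4\}$ and $\{2,3\}$. They are crossed, so no single linear inequality describes the set. The drawing (1) has points $(0,8)$ and $(2,-4)$ and lines $8-8\alpha$ and $4-4\alpha$.

## 3. Recognition of Conic Knapsack Sets

In the *recognition problem* we are given the GUB sets and a list $Y$ of 0–1 vectors that satisfy the GUB constraints. We must decide whether $Y$ is a conic knapsack set.

The problem lies in $\exists\mathbb R$. One first checks that $Y$ is nonempty and closed under taking subsets. One then asks for $a,d,b\ge0$ such that every listed set satisfies the row, and every unlisted one-item extension that respects the GUB constraints violates it.

In the hard instances below, no member of $Y$ has more than six items. Hardness therefore holds equally when the input is the list of minimal GUB covers.

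### 3.1. Recognition with Two GUB Sets

We use the following theorem of Mnëv (1988); see also Shor (1991) and Matoušek (2014). Let $\chi$ be an alternating map from the ordered triples of distinct elements of a finite set to $\{+,-\}$. It is $\exists\mathbb R$-complete to decide whether $\chi$ is *realizable*, that is, whether it gives the orientations of the triples of some planar point set.

**Proposition 3.** *Recognition is $\exists\mathbb R$-complete for patterns on two GUB sets.*

**Proof.** Given $\chi$, find an element $o$ for which the relation $\chi(o,i,j)=+$ linearly orders the other elements. A vertex of the convex hull of a realization has this property. If there is no such element, we output a fixed negative instance, for example the pattern built below from a fixed nonrealizable map that has one. Number the other elements $1,\dots,r$ in this order.

We claim that $\chi$ is realizable if and only if its restriction to $\{1,\dots,r\}$ has a realization with increasing abscissae. Given the latter, place $o$ sufficiently high above the other points. Conversely, in a realization of $\chi$, the point $o$ is not inside a triangle of other points, because their order would then be cyclic. So some line through $o$ has all other points strictly on one side. Write the points as vectors $(\alpha,\beta,1)$. A linear map of positive determinant sends $o$ to $(0,1,0)$ and all other points to vectors with positive third coordinate. Rescaling these vectors proves the claim.

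Let $Q_1=\{1,\dots,r\}$. We specify an item $q\in Q_2$ by the set of all $p$ for which $\{p,q\}$ is a cover. The sets used are:

- the prefixes $\{1,\dots,i\}$ and suffixes $\{i+1,\dots,r\}$, for $1\le i<r$;
- $A_{ik}=\{j:\chi(i,k,j)=+\}$, for $i<k$;
- $A_{ik}\cup\{i,k\}$, for $i<k$, unless this set is all of $Q_1$.

None of these sets is $Q_1$, and for any $p\ne p'$ some prefix or suffix contains $p'$ but not $p$. Hence every cover is crossed. By Proposition 2, the pattern is a conic knapsack set if and only if it has a drawing.

A realization with increasing abscissae gives a drawing. Use steep lines for the prefixes and suffixes, the line through $\pi_i$ and $\pi_k$ for $A_{ik}$, and a slightly lower line for $A_{ik}\cup\{i,k\}$.

Now take any drawing. The difference between the lines of a prefix and of its complementary suffix is an affine function of the abscissa. It is negative on the prefix and positive on the suffix. The abscissae are therefore strictly monotone, and after a reflection they are increasing.

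Let $i<j<k$. If $\chi(i,k,j)=+$, the line of $A_{ik}$ shows that $\pi_j$ is strictly above the segment $\pi_i\pi_k$. Otherwise the set $A_{ik}\cup\{i,k\}$ is used, and its line shows that $\pi_j$ is strictly below the segment. Thus the points realize the restriction of $\chi$. □

### 3.2. Recognition Without GUB Constraints

If $d$ is proportional to $a$, the conic constraint is equivalent to a linear one. If instead the standard deviations are proportional to the means, there is still only one parameter per item, and the items are still totally ordered by dominance. This case is nevertheless as hard as the general one.

**Proposition 4.** *Recognition is $\exists\mathbb R$-complete without GUB constraints. For each fixed rational $\kappa>0$, it remains so if the row is required to satisfy $d_i=\kappa^2a_i^2$ for all $i$.*

**Proof.** Start from a pattern $Y$ on $Q_1,Q_2$, and replace each item $p$ by a triple $T_p$ of new items. Give the triple the means $g+e_1$, $g+e_2$, $g+e_3$. Here $g=101$ for items of $Q_1$ and $g=99$ for items of $Q_2$, and $e$ is a rational point, depending on $p$, of the circle

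$$e_1+e_2+e_3=0,\qquad e_1^2+e_2^2+e_3^2=2 .$$

Choose the triples one at a time. When choosing $T$, require $a(T')+a(S')\notin\{297,303,600\}$ for every nonempty proper subset $T'$ of $T$ and every set $S'$ of at most five earlier items. Each forbidden equation excludes at most two points of the circle. The circle contains $(1,-1,0)$ and so has a rational parametrization. The choices can therefore be made in polynomial time.

Suppose a six-item set $S$ is not a union of triples. Consider the last triple that $S$ meets but does not contain. The set $S$ contains at most one later triple, whose total mean is 297 or 303, so $a(S)\ne600$. Hence the only six-item sets with $a(S)=600$ are the sets $T_p\cup T_q$ with $p\in Q_1$, $q\in Q_2$. Call these sets *matched*. Each of them has $\sum_{i\in S}a_i^2=60010$, which is not a square.

Put $d_i=\kappa^2a_i^2$, $M=\kappa\sqrt{60010}$, and $b=600+M$. All means lie between 97 and 103. Sets of at most five items therefore satisfy the row strictly, and sets of at least seven violate it. If a six-item set satisfies it with equality, then $d(S)=(600-a(S)+M)^2$. Since $M$ is irrational and $M^2$ is rational, this forces $a(S)=600$. So the row is tight exactly at the matched sets.

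Let $Y'$ contain $T_p\cup T_q$ when $\{p,q\}\in Y$, and contain any unmatched set when it satisfies this row. The list $Y'$ is computable in polynomial time. If $Y'$ is a conic knapsack set, then adding up the coefficients of each triple shows that $Y$ is one.

Conversely, suppose $Y$ is a conic knapsack set built as in Proposition 3. It has a drawing. As in Proposition 2, there are linear $\xi,\eta$ such that its covers are the pairs with $\eta>\xi^2$. The map

$$(a_1,a_2,a_3)\mapsto\Big(\sum a_i,\ \kappa^2\sum a_i^2\Big)$$

has a Jacobian of rank two whenever its arguments are not all equal. So for small $\varepsilon>0$ we can perturb the means of each triple slightly, keeping $d_i=\kappa^2a_i^2$, so that $a(T_p)$ decreases by $\varepsilon\xi_p$ and $d(T_p)$ increases by $2M\varepsilon\xi_p+\varepsilon^2\eta_p$. Unmatched sets keep their status. A matched set $S$ now has $b-a(S)>0$ and

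$$d(S)-(b-a(S))^2=\varepsilon^2(\eta-\xi^2).$$

The perturbed row describes $Y'$. □

## 4. Coefficient Reduction with One Row

We need two published results.

(A) If a system of strict polynomial inequalities in $r$ variables, of degree at most two and with bounded integer coefficients, has a real solution, then it has a rational solution of $2^{O(r)}$ bits. The bound does not depend on the number of inequalities (Basu et al. 1996).

(B) The *span* of a line arrangement is the ratio of the largest to the smallest distance between distinct intersection points. For every $k$ there are $O(k)$ oriented lines and $O(k)$ of their open cells such that every oriented arrangement having cells with the same sign vectors has span at least $2^{2^k}$ (McDiarmid and Müller 2013).

**Proposition 5.** *Every conic knapsack set is described by one $2^{O(n)}$-bit row. There are conic knapsack sets with two GUB sets, and others without GUB constraints, for which a single row needs $2^{\Omega(n)}$ bits.*

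**Proof.** Increase $b$ slightly, and then all $a_i$ and $d_i$, so that the coefficients are positive, $X$ is unchanged, and no 0–1 vector is tight. For $x\in X$, record the inequalities $ax<b$ and $dx<(b-ax)^2$. For each GUB cover, record one of $ax>b$ and $dx>(b-ax)^2$ that holds. Apply (A) to these inequalities together with $a,d,b>0$. Multiplying $a,b$ by a common denominator and $d$ by its square gives the upper bound.

For the lower bound, rotate the arrangement in (B) so that no line is vertical. Choose a point in each listed cell and one point below all the lines, with distinct abscissae. Add steep lines for the prefixes and suffixes, as in Proposition 3. This is a drawing of a pattern on $O(k)$ items in which every cover is crossed.

By (1), an $L$-bit row describing this pattern gives a drawing with integer data of $O(L)$ bits. Raise its lines by distinct multiples of $1/(|Q_2|+1)$ in $(0,1)$. The result is still a drawing, and no point lies on a line. The lines corresponding to the original arrangement, suitably oriented, now have the cells required in (B), and their span is $2^{O(L+\log k)}$. Hence $L=2^{\Omega(k)}$.

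Finally, drop the GUB constraints from this example. Any row describing the resulting set also describes the pattern once they are restored. □

## 5. Coefficient Reduction with Many Rows

The patterns in Proposition 5 are described by $O(n^2)$ cover inequalities $x_p+x_q\le1$. One might therefore expect that long coefficients can always be traded for a moderate number of extra rows. We now show that they cannot.

**Proposition 6.** *There is a constant $c>0$ with the following property. For all sufficiently large $n$ and every integer $L$ with $n\le L\le2^{cn^{1/3}}$, there is a conic knapsack set $X$ on at most $n$ items, with GUB sets of size two, such that*

1. *$X$ is described by one $O(nL)$-bit row;*
2. *every system of $L$-bit rows describing $X$ has more than $2^{cn/\log^2L}$ rows.*

*The same holds for the set obtained by dropping the GUB constraints.*

The proof occupies §§5.1–5.3. We construct a large family of covers, each of which violates a parabolic inequality by exactly one. In a small system, some inequality must cut off many of these covers by nearly equal amounts. Recombining parts of those covers gives feasible points. The inequality has to accept these points, and this forces its coefficients to grow by repeated squaring.

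### 5.1. The Construction

Put

$$h=\lceil\log L\rceil+5,\qquad B=\Big\lfloor\frac{n}{36(h+1)^2}\Big\rfloor,\qquad U=2^B,\qquad V=U^5 .$$

For small $c$ and large $n$ we have $B\ge6h$ and $B/2\ge cn/\log^2L$. Define scales by $t_0=1$ and $t_{j+1}=4U^2t_j^2$.

A *state* consists of three *blocks*. Block $i\in\{1,2,3\}$ holds integers

$$u_{ij}\in[0,U),\qquad v_{ijk}\in[0,V),\qquad 0\le j,k\le h .$$

Write these integers in binary, and represent each binary digit by a GUB set with two items. States are then the transversals, and there are at most $36(h+1)^2B\le n$ items.

With $u_j=u_{1j}+u_{2j}+u_{3j}$, define

$$\xi=\sum_jt_ju_j,\qquad \eta=1+\sum_{j,k}t_jt_k\,(v_{1jk}+v_{2jk}+v_{3jk}-V),\qquad F=\eta-\xi^2 .$$

Proposition 1(ii) gives a conic knapsack set $X$ that contains a state exactly when $F\le0$. Its coefficients have $O(2^hB)=O(nL)$ bits. We evaluate rows only at states, so the argument also applies when the GUB constraints are dropped.

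Let $Z$ be the set of states with

$$v_{1jk}+v_{2jk}+v_{3jk}=V+u_ju_k\qquad\text{for all }j,k. \tag{2}$$

Then $F=1$ on $Z$, so every member of $Z$ is a GUB cover.

An *$(i,j)$-fibre* is a maximal subset of $Z$ whose members agree outside block $i$ and agree in all $u_{ik}$ with $k\ne j$. By (2), a member of such a fibre is determined by $u_{ij}$. A fibre therefore has at most $U$ members, and $\xi$ orders them strictly.

For $D\subseteq Z$, let $D^\circ$ be the set of $z\in D$ such that every fibre through $z$ contains a member of $D$ with larger $\xi$ and a member of $D$ with smaller $\xi$.

**Lemma 1.** *For every $D\subseteq Z$, we have $|D^\circ|\ge|D|-12(h+1)|Z|/U$.*

**Proof.** Since $0\le u_ju_k<9U^2$, a member of $Z$ with all $v_{ijk}\in[9U^2,V-9U^2)$ lies only in fibres of size $U$. Call the other members of $Z$ exceptional.

Fix all $u_{ij}$. Each equation (2) has at least $V^2/16$ solutions, because its first two unknowns may be chosen freely in $(V/4,V/2]$. At most $18U^2V$ of these solutions have a given unknown outside $[9U^2,V-9U^2)$. The fraction of exceptional members is thus at most

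$$3(h+1)^2\cdot288U^2/V\le1/U .$$

For each $(i,j)$, there are consequently at most $|Z|/U$ fibres of size $U$ and at most $|Z|/U$ smaller ones. Passing from $D$ to $D^\circ$ removes at most two members per fibre, and there are $3(h+1)$ pairs $(i,j)$. □

### 5.2. Recombining Covers

Suppose, for a contradiction, that $m\le2^{B/2}$ rows of $L$ bits describe $X$. Replace them by $2m$ parabolic inequalities as in Proposition 1(i). Put $\Lambda=2^{h-4}\ge2L$.

Every member of $Z$ violates one of these inequalities by a positive integer that is at most $(n+1)2^L<2^\Lambda$. The range $[1,2^\Lambda)$ is covered by $3\Lambda$ intervals of the form $[s,4s/3)$. Hence there are one inequality $F':=\eta'-(\xi')^2\le0$, a number $s>0$, and a set $A\subseteq Z$ such that

$$|A|\ge\frac{|Z|}{6m\Lambda},\qquad s\le F'(z)<\frac{4s}3\quad\text{for all }z\in A. \tag{3}$$

This inequality is valid for $X$.

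A *move* is an ordered pair $(z,\hat z)$ of distinct members of $A$ in a common $(i,j)$-fibre. Its *block* is $i$ and its *level* is $j$. Its *step* $\delta=\xi(\hat z)-\xi(z)$ satisfies

$$t_j\le|\delta|<Ut_j. \tag{4}$$

The move is *upward* if $\delta>0$ and *downward* otherwise.

A prime always denotes the same quantity computed with $\xi'$ in place of $\xi$. Thus $\delta'=\xi'(\hat z)-\xi'(z)$. This is an integer, and

$$|\delta'|\le n2^L<2^\Lambda. \tag{5}$$

**Lemma 2.** *Let $z\in A$. Take at most three moves $(z_k,\hat z_k)$ in distinct blocks, with steps $\delta_k$, such that each $z_k$ agrees with $z$ on the block of its move. Put*

$$\Phi=\sum_{k<l}\delta_k\delta_l-\sum_k\big(\xi(z_k)-\xi(z)\big)\delta_k .$$

*If $\Phi>0$, then $\Phi'>0$.*

**Proof.** The vector $x=z+\sum_k(\hat z_k-z_k)$ is a state. Indeed, it is obtained from $z$ by replacing the block of the $k$th move with the corresponding block of $\hat z_k$. Since $\xi$ and $\eta$ are affine, expanding the square gives

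$$F(x)=F(z)+\sum_k\big(F(\hat z_k)-F(z_k)\big)-2\Phi,$$

and the same identity holds with primes.

As $\Phi$ is a positive integer, $F(x)=1-2\Phi<0$. So $x\in X$, and hence $F'(x)\le0$. By (3),

$$2\Phi'\ge F'(z)+\sum_k\big(F'(\hat z_k)-F'(z_k)\big)>s-3\cdot\frac s3=0 .\qquad\square$$

### 5.3. Growth of the Coefficients

Let $z\in A^\circ$. For two upward moves from $z$ in different blocks, $\Phi=\delta_1\delta_2>0$, so Lemma 2 gives $\delta_1'\delta_2'>0$. Upward moves from $z$ exist in all three blocks. Therefore all upward moves from $z$ have nonzero primed steps of the same sign.

For each $z\in A^\circ$, fix an upward move from $z$ in block 1 at level 0, and call it the *reference move* of $z$. Divide $A^\circ$ into $2\Lambda$ classes according to the sign and the binary length of the primed step of this move. Let $D_0$ be a largest class. Replacing $\xi'$ by $-\xi'$ does not change $F'$, so we may assume that for some $\nu\ge2$,

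$$\text{the reference move of every }z\in D_0\text{ has its primed step in }[\nu/2,\nu). \tag{6}$$

Every upward move from $D_0$ now has a positive primed step. By reversal, every downward move that ends in $D_0$ has a negative primed step.

Put $D_{j+1}=D_j^\circ$. By (3) and Lemma 1,

$$\frac{|D_h|}{|Z|}\ge\frac1{12m\Lambda^2}-\frac{12(h+1)^2}{U}>0,$$

because $U/m\ge2^{3h}>144(h+1)^2\Lambda^2$ for $h\ge5$. So $D_h$ is nonempty.

Define $R_1=1/2$ and $R_{j+1}=R_j+R_j^2$.

**Lemma 3.** *Let $1\le j\le h$. Every downward move of level $j$, in block 2 or 3, that starts in $D_j$ and ends in $D_0$ has $|\delta'|\ge R_j\nu$.*

**Proof.** We use induction on the level. Let the move be $(z,w)$, with step $-\lambda$.

Suppose first that its level is 1. Since $z\in D_0^\circ$, there is a downward move of level 1 from $z$ to $D_0$ in the other of blocks 2 and 3. Let its step be $-\mu$, and let $\gamma$ be the step of the reference move of $z$. For these three moves from $z$,

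$$\Phi=\lambda\mu-\gamma(\lambda+\mu).$$

This is positive because $\lambda,\mu\ge4U^2>2\gamma$. Lemma 2 gives $\lambda'\mu'>\gamma'(\lambda'+\mu')$. The numbers $\lambda',\mu',\gamma'$ are positive, so $\lambda'>\gamma'\ge\nu/2$.

Now suppose that the move has level $j+1$ with $j\ge1$, so that $z\in D_{j+1}$. Choose:

- a downward move of level $j$ in block 2 from $z$ to some $y\in D_j$, with step $-\mu$;
- a downward move of level $j$ in block 3 from $y$ to $D_{j-1}$, with step $-\rho$;
- the reference move of $w$, with step $\gamma$.

The state $y$ agrees with $z$ on block 3, and $w$ agrees with $z$ on block 1. Lemma 2 therefore applies at $z$ to the last two moves. Since $\xi(y)-\xi(z)=-\mu$ and $\xi(w)-\xi(z)=-\lambda$,

$$\Phi=\lambda\gamma-\mu\rho-\rho\gamma .$$

By (4), $\lambda\gamma\ge4U^2t_j^2$ and $\mu\rho+\rho\gamma<2U^2t_j^2$. Hence $\Phi>0$, and so $\Phi'>0$.

The induction hypothesis gives $\mu',\rho'\ge R_j\nu$, and (6) gives $0<\gamma'<\nu$. Consequently

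$$\lambda'>\rho'+\frac{\mu'\rho'}{\gamma'}\ge(R_j+R_j^2)\,\nu .\qquad\square$$

**Proof of Proposition 6.** We have $R_4=777/256>2$ and $R_{j+1}\ge R_j^2$, so $R_h>2^{2^{h-4}}=2^\Lambda$. Any member of $D_h$ has a downward move of level $h$ in block 2 that ends in $D_{h-1}$. By Lemma 3, this move has $|\delta'|>2^\Lambda$, contrary to (5). Hence $m>2^{B/2}\ge2^{cn/\log^2L}$. □

### 5.4. Consequences

**Corollary 1.** *The following hold both with GUB sets of size two and without GUB constraints.*

*(i) For each fixed integer $k\ge1$, there are conic knapsack sets described by one $O(n^{k+1})$-bit row for which every description by $n^k$-bit rows has $2^{\Omega(n/\log^2n)}$ rows.*

*(ii) There are conic knapsack sets for which every description by rows with rational coefficients has encoding length $2^{\Omega(n^{1/3})}$.*

**Proof.** For (i), take $L=n^k$. For (ii), take $L=\lfloor2^{cn^{1/3}}\rfloor$. A description of encoding length $E$ has at most $E$ rows, and clearing denominators turns them into $O(E)$-bit rows. So either $E=\Omega(L)$ or $E>2^{cn/\log^2L}$. □

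The cover inequalities always give a description with at most $2^n$ rows. The exponent in (i) is therefore optimal up to the factor $\log^2n$.

The restriction to rows, whose quadratic part is diagonal, is essential. Given rational data, apply the rounding of Frank and Tardos (1987) to the coefficients of $ax-b$, and separately to the $O(n^2)$ coefficients of the polynomial $dx-(b-ax)^2$. This preserves both signs at every 0–1 vector and yields integers of $O(n^6)$ bits. Adding a large multiple of $\sum_i(x_i^2-x_i)$ makes the rounded quadratic convex. Thus $X$ has a short description by one linear and one general convex quadratic inequality. Linearizing the products gives a short linear description with additional variables.

## 6. Conclusion

We have shown that two basic properties of linear knapsacks do not carry over to conic quadratic knapsacks. Deciding whether given GUB covers come from a conic constraint is $\exists\mathbb R$-complete, and when they do, the coefficients may need exponentially many bits. Shortening the coefficients can require nearly exponentially many constraints of the same form. A general reduction to a description of size polynomial in $n$ must therefore leave this form, for instance by introducing cross terms or new variables.

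Two questions remain open. The worst-case length of a shortest description by rows lies between $2^{\Omega(n^{1/3})}$ and $2^{O(n)}$, and we do not know the correct exponent. We also do not know whether Proposition 6 has an analogue when the standard deviations of the original constraint are proportional to its means.
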